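\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Lr}{L^{(r)}}

\begin{document}

\title{Sublinear Time Approximation of Every Stable Objective via Uniform Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation of Stable Objectives via Uniform Sampling}
\institute{}
\maketitle

\begin{abstract}
The sum $S$ of $n$ numbers in $[0,1]$ can be approximated by drawing $O(n/S)$ uniform samples and scaling up. We prove that this method is nearly optimal for every \emph{stable} objective, one that ignores the order of the list and changes by at most the size of an item when that item is inserted or deleted. If any algorithm approximates such an objective with $m$ adaptive queries, then so does its value on a scaled-up uniform sample of $O(m\log m+n/S)$ items. For convex objectives the approximation ratio is preserved, up to an additive error of any fixed fraction of $S$. The factor $\log m$ is best possible. In particular, for every Lipschitz functional of a distribution, symmetric or not, the plug-in estimator needs only a logarithmic factor more samples than the best estimator. We also find the sampling threshold of $d$-dimensional vector bin packing. Ratio $d+\epsilon$ takes $O(n/S)$ queries, while for $d\ge2$ ratio $d-\epsilon$ takes $\Omega(n/\log n)$.
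\end{abstract}

\centerline{{\bf Key words:} Randomization; Approximate Sum; Bin Packing; Sublinear Time.}

\section{Introduction}

Adding up a list is the simplest task for which a small sample can stand in for a large input. For $n$ numbers in $[0,1]$ with sum $S$, Fu, Li and Peng~\cite{FLP} gave an approximation scheme with $O((n/S)\log\log n)$ uniform samples and a lower bound of $\Omega(n/S)$. The stopping rule of Dagum, Karp, Luby and Ross~\cite{DKLR} attains that lower bound. The sum, however, is usually a step toward a harder objective. Beigel and Fu~\cite{BF} estimate it in order to approximate bin packing in time $O((n/S)\log n\log\log n)$. This raises a general question: which objectives can be approximated from a few entries of a list, and how should the entries be used?

There is an obvious method. Keep each item with probability $1/r$, make $r$ copies of every kept item, and solve the resulting instance. In statistics this is the plug-in estimator. By the birthday bound, $m$ queries cannot tell a list from a scaled-up sample of much more than $m^2$ items. So the method competes with any $m$-query algorithm at quadratic cost. This cannot be improved in general: uniformity on $N$ points is testable with $O(\sqrt N)$ samples, while the empirical distribution is far from uniform until $\Omega(N)$ samples have been drawn.

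Much is known about particular objectives. For support size, entropy and $\ell_1$ distance, the best estimator with $m$ samples performs like the plug-in estimator with about $m\log m$ samples~\cite{VV11,VV17,WY,JHW}. Hao and Orlitsky~\cite{HO} obtain this logarithmic gain for a broad class of additive properties. In the other direction, P.~Valiant~\cite{Val} showed that one canonical tester is optimal, up to a factor $N^{o(1)}$, for all continuous properties of distributions on $N$ points that are invariant under relabeling. Optimization problems are rarely additive or invariant under relabeling, since the identity of an item determines what it can be combined with. Sums and bin packing have also been studied under weighted sampling~\cite{MPX,BT,BBS}, which we do not assume.

In this paper we show that the cost of the obvious method drops from $m^2$ to $m\log m$ for every objective that is Lipschitz under insertions and deletions (Theorem~\ref{main}). No symmetry among items, additivity or bound on the domain size is needed. We know of no earlier result of this generality. It has three consequences.
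\begin{itemize}
\item The logarithmic gain found for particular functionals is the largest that any Lipschitz functional allows (Corollary~\ref{dist}).
\item If such a functional can be evaluated in polynomial time on explicit distributions, then a polynomial time estimator comes within a logarithmic factor of the optimal sample size.
\item A lower bound against all algorithms follows from computing the error of one. In this way we show that the elementary ratio $d$ of~\cite{FL} for vector bin packing cannot be beaten with $o(n/\log n)$ queries (Theorem~\ref{vector-lower}), although $O(n/S)$ queries approach it (Theorem~\ref{packing}). With the whole input, a ratio close to $\ln d+1$ is possible in polynomial time for fixed $d$~\cite{BCS}.
\end{itemize}
Our proof uses moment matching, a technique developed for sampling lower bounds in~\cite{RRSS,Val,VV17,WY}. The new ingredient is Lemma~\ref{channel}. It gives a single small random perturbation of an integer, after which all the low moments are \emph{linear} functions of that integer.

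\section{Randomized Algorithm for Stable Objectives}

This section states the algorithm, proves that it is nearly optimal, and applies it to bin packing. Logarithms have base $2$.

\subsection{Probability Inequalities}

We use the inequalities of Markov, Chebyshev and Jensen, and three other standard results.
\begin{itemize}
\item \emph{Efron--Stein}~\cite{BLM}. If a function of independent Bernoulli$(q)$ variables changes by at most $c_i$ when the $i$th variable is flipped, then its variance is at most $q\sum_i c_i^2$.
\item \emph{Doob}. For independent centered variables $\xi_i$, we have $\E\max_j|\sum_{i\le j}\xi_i|\le 2(\sum_i\Var\,\xi_i)^{1/2}$.
\item \emph{Stopping rule}~\cite{DKLR}. With probability $0.99$, the mean $\mu>0$ of a random variable in $[0,1]$ can be estimated within a factor $2$ from $O(1/\mu)$ samples.
\end{itemize}
We also need two facts about binomial variables. Total variation distance is denoted by $\dtv$.

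\begin{lemma}\label{binomial}
Let $0<p\le 1/2$.
\begin{enumerate}
\item\label{shift} For integers $N'\ge N\ge1$, $\dtv(\Bin(N,p),\Bin(N',p))\le (N'-N)\sqrt{2p/N}$.
\item\label{thin} Let $U,V$ be random integers in $[0,R]$ with the same first $k+1$ moments and with mean at most $a$. If $pR\le k/11$, then $\dtv(\Bin(U,p),\Bin(V,p))\le 2pa\,2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement~\ref{shift}: Adding one trial moves $\Bin(N,p)$ by $p$ times the distance between $\Bin(N,p)$ and its shift by one. By unimodality that distance is the largest point mass, which is at most $(Np(1-p))^{-1/2}$. Now add the trials one at a time.

Statement~\ref{thin}: By inclusion--exclusion,
\[
\Pr[\Bin(U,p)=j]=\sum_{s\ge j}(-1)^{s-j}\binom sj p^s\,\E\binom Us .
\]
The terms with $s\le k+1$ are the same for $U$ and $V$. For the others we use $\E\binom Us\le aR^{s-1}/s!$, and likewise for $V$. Summing over $j$ bounds the distance by
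\[
\sum_{s\ge k+2}\frac{(2p)^s aR^{s-1}}{s!}\le 2pa\sum_{s\ge k+1}\Big(\frac{2epR}{s}\Big)^{s}\le 2pa\,2^{-k}.
\]
\qed
\end{proof}

\subsection{A Sublinear Time Algorithm}

Items come from an arbitrary set $X$, and item $x$ has a known \emph{size} $w(x)\in[0,1]$.

\begin{definition}\mbox{}
\begin{itemize}
\item For a list $L=(a_1,\ldots,a_n)$, let $L(x)$ be the number of occurrences of $x$, and let $S(L)=\sum_i w(a_i)$ be its \emph{sum}. Put $\|L-L'\|=\sum_x w(x)|L(x)-L'(x)|$.
\item An \emph{objective} $\Phi$ is a real function of the vector $(L(x))_{x\in X}$, defined for lists of every length. It is \emph{stable} if $|\Phi(L)-\Phi(L')|\le\|L-L'\|$ for all $L,L'$. It is \emph{convex} if it extends to a convex function of nonnegative real vectors.
\item $\Sigma(n,S)$ is the class of lists of length $n$ whose sum lies in $[S/2,2S]$.
\item An \emph{$m$-query algorithm} is randomized, knows $n$, reads at most $m$ adaptively chosen positions, and is correct with probability at least $2/3$. Its computation is unrestricted. For $\alpha\ge1$ and $\Delta\ge 0$, an \emph{$(\alpha,\Delta)$-approximation} is a number $s$ with $\Phi(L)\le s\le\alpha\Phi(L)+\Delta$.
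\item For a positive integer $r$, the random list $\Lr$ is obtained by keeping each position of $L$ independently with probability $1/r$ and repeating each kept item $r$ times.
\end{itemize}
\end{definition}

The sum itself is stable. With $w\equiv1$, so is the least number of bins in any packing problem in which single items are feasible and subsets of feasible bins are feasible. Every maximum of sums $\max_{f\in\mathcal F}\sum_i f(a_i)$ with $|f|\le w$ is stable and convex.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Let $\Phi$ be stable, let $0<\eta\le1/4$ and $m\ge1/\eta$, and let $L$ be a list of length $n$ and sum $S>0$. Let $r$ be a positive integer with
\begin{equation}\label{r-bound}
r\le c\,\min\Big\{\frac{\eta^3n}{m\log m},\ \eta^2S\Big\}.
\end{equation}
\begin{enumerate}
\item\label{gap} Suppose an $m$-query algorithm distinguishes $\Phi\le u$ from $\Phi>v$ on $\Sigma(n,S)$. If $\Phi(L)\le u-\eta S$, then $\Phi(\Lr)\le v+\eta S$ with probability at least $0.9$.
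\item\label{approx} Suppose an $m$-query algorithm gives an $(\alpha,\Delta)$-approximation on $\Sigma(n,S)$. Then, with probability at least $0.8$, each of $\Phi(L)$ and $\Phi(\Lr)$ is at most $\alpha$ times the other plus $\Delta+2\alpha\eta S$.
\item\label{convex} If in addition $\Phi$ is convex, then with probability at least $0.8$,
\[
\Phi(L)-\eta S\le\Phi(\Lr)\le\alpha\Phi(L)+\Delta+2\alpha\eta S .
\]
\end{enumerate}
\end{theorem}

We describe the idea before giving the details. Every item has the same expected multiplicity in $\Lr$ as in $L$. An algorithm can tell the two lists apart only by noticing that items repeat more often in $\Lr$, that is, through higher moments of the multiplicities. We alter a small fraction of each list by giving a few random items very large multiplicities. The repetitions planted in this way make the first $O(\log m)$ moments agree exactly, and then $m$ queries cannot distinguish the altered lists. A stable objective hardly notices the alteration. So an algorithm that approximates it forces $\Phi(L)$ and $\Phi(\Lr)$ to be close.

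\medskip
\noindent{\bf Algorithm Sample-and-Solve$(\Phi,\eta,m,n,L)$}

\noindent Input: an objective $\Phi$, an accuracy $\eta$, a query budget $m$ to compete with, and a list $L$ of $n$ items.

\noindent Steps:
\begin{enumerate}[1.]
\item Apply the stopping rule to the sizes of uniform samples, obtaining $\tilde S\in[S/2,2S]$. If it has not stopped after $n$ samples, read $L$ and output $\Phi(L)$.
\item Let $r:=\max\{1,\lfloor c\min\{\eta^3n/(m\log m),\ \eta^2\tilde S/2\}\rfloor\}$.
\item Select each position independently with probability $1/r$, and read the selected items.
\item Output $\Phi(\Lr)$.
\end{enumerate}
\noindent{\bf End of Algorithm}
\medskip

If Step 1 succeeds, then either $r=1$ and the answer is exact, or (\ref{r-bound}) holds. The expected number of items read in Step 3 is then
\[
O\Big(\frac{m\log m}{\eta^3}+\frac{n}{\eta^2S}\Big).
\]
The second term is the cost of approximating the sum alone.

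The proof of Theorem~\ref{main} rests on two lemmas. The first uses interpolation at the squares, as does \v{S}palek's dual polynomial for OR~\cite{Spa}.

\begin{lemma}\label{channel}
Let $B,k\ge1$ and $1/\zeta\ge2$ be integers, and let $R=7Bk^2/\zeta$. There are random integers $T_0,T_1,\ldots,T_B$ in $[0,R]$ and constants $\lambda_1,\ldots,\lambda_{k+1}$ such that for every $b\in\{0,\ldots,B\}$:
\begin{enumerate}
\item\label{linear} $\E T_b^s=\lambda_s b$ for $1\le s\le k+1$;
\item\label{small} $\lambda_1=1-\zeta$ and $\lambda_2\le 6B\sqrt k$;
\item\label{close} $\E|T_b-b|\le3\zeta b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_0=0$, and fix $1\le b\le B$. Put $D=7B/\zeta$ and $z_j=Dj^2$ for $1\le j\le k$. Lagrange interpolation at the nodes $b,z_1,\ldots,z_k$ gives, for every polynomial $P$ of degree at most $k$,
\begin{equation}\label{lagrange}
P(0)=e_0P(b)+\sum_{j=1}^k e_jP(z_j),
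\end{equation}
where
\[
e_0=\prod_{j=1}^k\frac{z_j}{z_j-b}\ge1,\qquad e_j=-\frac{b}{z_j-b}\prod_{i\ne j}\frac{i^2}{i^2-j^2}.
\]
The last product, taken over $1\le i\le k$, has absolute value
\[
\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}=2\prod_{i=1}^j\Big(1-\frac{j}{k+i}\Big)\le2e^{-j^2/(2k)}.
\]
Since $z_j-b\ge z_j/2$, we obtain
\[
|e_j|\le\gamma_j:=\frac{4B}{Dj^2}\,e^{-j^2/(2k)} .
\]
The numbers $\gamma_j$ do not depend on $b$, and $\sum_j\gamma_j\le 7B/D=\zeta$. Let $\theta=(1-\zeta)/(1+\sum_j\gamma_j)$, so that $\theta\ge1-2\zeta$. Define
\[
\Pr[T_b=b]=\theta e_0,\qquad \Pr[T_b=z_j]=\theta\,\frac{b}{z_j}\,(\gamma_j+e_j),
\]
and let $T_b=0$ otherwise. These numbers are nonnegative. By (\ref{lagrange}) with $P=1$, their total is at most $\theta(1+\sum_j\gamma_j)<1$. So $T_b$ is well defined.

Statement~\ref{linear}: Applying (\ref{lagrange}) to $P(y)=y^{s-1}$ gives
\[
\E T_b^s=\theta b\Big(e_0b^{s-1}+\sum_j(\gamma_j+e_j)z_j^{s-1}\Big)=b\cdot\theta\Big(\mathbf 1_{s=1}+\sum_j\gamma_jz_j^{s-1}\Big).
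\]
The factor multiplying $b$ does not depend on $b$, and we call it $\lambda_s$.

Statement~\ref{small}: The choice of $\theta$ gives $\lambda_1=1-\zeta$. Also $\lambda_2\le4B\sum_{j\ge1}e^{-j^2/(2k)}\le4B\sqrt{\pi k/2}\le6B\sqrt k$.

Statement~\ref{close}: The only value of $T_b$ below $b$ is $0$, and it has probability at most $1-\theta\le2\zeta$. Hence $\E|T_b-b|=2\E(b-T_b)_+-\zeta b\le3\zeta b$.
\qed
\end{proof}

\begin{lemma}\label{hiding}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1/4$ and $m\ge1/\eta$, let $L$ have length $n$ and sum $S>0$, and let $r$ be a positive integer with $r\le c_0\eta^3n/(m\log m)$. Then there are random lists $Y$ and $Z$ of length $n$, with $Z$ defined jointly with $\Lr$, such that:
\begin{enumerate}[A.]
\item Each of the events $\|Y-L\|>\eta S$ and $\|Z-\Lr\|>\eta S$ has probability at most $0.01$.
\item If the lists are given in uniformly random order, then the probabilities that an algorithm making at most $m$ queries accepts $Y$ and accepts $Z$ differ by at most $0.01$.
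\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a large absolute constant, and put
\[
\zeta=\frac1{\lceil1800/\eta\rceil},\qquad p=\frac{2000m}{n},\qquad k=\lceil K\log m\rceil,\qquad B=\frac{2r}{\zeta^2}.
\]
If $c_0$ is small enough in terms of $K$, then
\begin{equation}\label{param}
r\le\frac{\zeta^3}{154\,pk}.
\end{equation}
It follows that $p\le1/2$, that $r\le\zeta^2n$, and that the number $R$ of Lemma~\ref{channel} satisfies $pR\le k/11$. Since $m\ge1/\eta$, we also have $\zeta pn\ge1$.

\smallskip
\emph{Construction.} Only items that occur in $L$ are used. The multiplicities $W_x=\Lr(x)$ are independent, with mean $L(x)$ and variance at most $rL(x)$. Let $x_0$ be an item of least size in $L$, so that $w(x_0)\le S/n$. It will serve as padding. For each $x\ne x_0$ we define $U_x$ and $V_x$, independently for different $x$.

\begin{itemize}
\item Case 1. $L(x)>B/2$.

Let $U_x=V_x=\lfloor(1-\zeta)L(x)\rfloor$. Here $|U_x-L(x)|\le2\zeta L(x)$, and $\E|W_x-L(x)|\le\sqrt{rL(x)}\le\zeta L(x)$.

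\item Case 2. $L(x)\le B/2$.

Let $W'_x=\min\{W_x,B\}$. The inequality $(y-h)_+\le y^2/(4h)$ for $h>0$ gives
\[
\E(W_x-W'_x)\le\frac{rL(x)}{4(B-L(x))}\le\zeta L(x).
\]
Let $W''_x\in\{0,L(x)\}$ have the same mean as $W'_x$. Using fresh randomness in Lemma~\ref{channel}, set $U_x=T_{W''_x}$ and $V_x=T_{W'_x}$. By statement~\ref{linear} of that lemma, $U_x$ and $V_x$ have the same first $k+1$ moments.
\end{itemize}
In both cases $\E U_x=\E V_x\le(1-\zeta)L(x)$, both variances are at most $6B\sqrt k\,L(x)$, and
\begin{equation}\label{near}
\E|U_x-L(x)|\le4\zeta L(x),\qquad \E|V_x-W_x|\le4\zeta L(x).
\end{equation}

Put $U_{x_0}=n-\sum_{x\ne x_0}U_x$ and $V_{x_0}=n-\sum_{x\ne x_0}V_x$. They have a common mean $n_0\ge\zeta n$. By (\ref{param}), their variances are at most
\[
\sigma^2:=6B\sqrt k\,n\le\frac{\zeta n}{12p\sqrt k}.
\]
Call $U$ \emph{good} if $U_{x_0}\ge\zeta n/2$, and likewise for $V$. By Chebyshev's inequality and $\zeta pn\ge1$, each fails to be good with probability at most $1/(3\sqrt k)$. If $U$ is good, let $Y$ be the list with multiplicities $U_x$. Otherwise let $Y=L$. Define $Z$ from $V$ in the same way.

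\smallskip
\emph{Statement A.} Since $w(x_0)\le w(x)$ for all $x$ in $L$, inequality (\ref{near}) gives
\begin{align*}
\E\|U-L\|&\le2\sum_{x\ne x_0}w(x)\,\E|U_x-L(x)|\le8\zeta S,\\
\E\|V-\Lr\|&\le8\zeta S+w(x_0)\,\E\Big|n-\sum_xW_x\Big|\le8\zeta S+S\sqrt{r/n}\le9\zeta S .
\end{align*}
As $9\zeta\le\eta/200$, each event in statement A has probability at most $1/200+1/(3\sqrt k)\le0.01$.

\smallskip
\emph{Statement B.} Let $Q_Y$ be the multiset obtained by keeping each position of $Y$ independently with probability $p$. We may assume that the algorithm never reads a position twice. On a randomly ordered list it then sees a uniform sample without replacement, whichever positions it chooses. So it can be simulated by handing it the elements of $Q_Y$ in random order, unless $|Q_Y|<m$. Since $|Q_Y|$ has distribution $\Bin(n,p)$, that exception has probability at most $0.001$. The same simulation applies to $Z$, so it remains to compare $Q_Y$ with $Q_Z$.

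Let $Q'_Y$ contain $\Bin(U_x,p)$ copies of each $x\ne x_0$, together with an independent number $\Bin(\lceil n_0\rceil,p)$ of copies of $x_0$. Given a good $U$, the laws of $Q_Y$ and $Q'_Y$ differ only in the count of $x_0$. Statement~\ref{shift} of Lemma~\ref{binomial}, the bound on $\sigma$, and (\ref{param}) give
\[
\dtv(Q_Y,Q'_Y)\le\frac1{3\sqrt k}+2(\sigma+1)\sqrt{\frac{p}{\zeta n}}\le2k^{-1/4}.
\]
Define $Q'_Z$ from $V$ in the same way. It satisfies the same bound.

The counts of different items are independent in $Q'_Y$, and also in $Q'_Z$. Their laws agree for $x_0$ and for the items of Case 1. Statement~\ref{thin} of Lemma~\ref{binomial} applies to the items of Case 2. Therefore
\[
\dtv(Q'_Y,Q'_Z)\le\sum_x2pL(x)2^{-k}\le4000\,m\,2^{-k}.
\]
The two acceptance probabilities thus differ by at most $0.002+4k^{-1/4}+4000\,m2^{-k}$. This is at most $0.01$ when $K$ is large.
\qed
\end{proof}

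The main theorem now follows.

\begin{proof}[of Theorem~\ref{main}]
Statement~\ref{gap}: By taking a majority of constantly many runs, we get an algorithm with $O(m)$ queries and error probability at most $0.01$. It accepts when $\Phi\le u$ and rejects when $\Phi>v$. For small $c$, Lemma~\ref{hiding} applies with this number of queries.

If $\|Y-L\|\le\eta S$, then $Y\in\Sigma(n,S)$ and $\Phi(Y)\le u$. So $Y$ is accepted with probability at least $0.98$, and hence $Z$ is rejected with probability at most $0.03$.

The variance of $S(\Lr)$ is at most $rS$. By (\ref{r-bound}), $|S(\Lr)-S|\le S/4$ with probability at least $0.99$. Let $F$ be the event $\Phi(\Lr)>v+\eta S$. Outside an event of probability $0.02$, the event $F$ implies $Z\in\Sigma(n,S)$ and $\Phi(Z)>v$. Thus $0.99(\Pr[F]-0.02)\le0.03$, which gives $\Pr[F]<0.1$.

Statement~\ref{approx}: An $(\alpha,\Delta)$-approximation distinguishes $\Phi\le u$ from $\Phi>\alpha u+\Delta$. Statement~\ref{gap} with $u=\Phi(L)+\eta S$ gives, with probability at least $0.9$,
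\begin{equation}\label{upper}
\Phi(\Lr)\le\alpha\Phi(L)+\Delta+(\alpha+1)\eta S .
\end{equation}
It also distinguishes $\Phi\ge u'$ from $\Phi<(u'-\Delta)/\alpha$. Take $u'=\Phi(L)-\eta S$ and apply statement~\ref{gap} to $-\Phi$. This gives (\ref{upper}) with $L$ and $\Lr$ exchanged, again with probability at least $0.9$.

Statement~\ref{convex}: Jensen's inequality gives $\E\Phi(\Lr)\ge\Phi(L)$. The Efron--Stein inequality gives $\Var\,\Phi(\Lr)\le r\sum_iw(a_i)^2\le rS$. By (\ref{r-bound}), $\Phi(\Lr)\ge\Phi(L)-\eta S$ with probability at least $0.99$. Combine this with (\ref{upper}).
\qed
\end{proof}

For a distribution $\mu$, let $\hat\mu_M$ be the empirical distribution of $M$ independent samples.

\begin{corollary}\label{dist}
There is an absolute constant $C$ with the following property. Let $\Phi$ be a function of distributions on a finite set with $|\Phi(\mu)-\Phi(\nu)|\le\|\mu-\nu\|_1$. Let $0<\eta\le1/4$, $m\ge1/\eta$ and $M\ge C\eta^{-3}m\log m$.
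\begin{enumerate}
\item If $m$ samples suffice to distinguish $\Phi\le u$ from $\Phi>v$ with probability $2/3$, and $\Phi(\mu)\le u-\eta$, then $\Phi(\hat\mu_M)\le v+\eta$ with probability at least $0.85$.
\item If $m$ samples suffice to estimate $\Phi$ within $\pm\epsilon$ with probability $2/3$, then every $\mu$ satisfies $|\Phi(\hat\mu_M)-\Phi(\mu)|\le2\epsilon+2\eta$ with probability at least $0.7$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $w\equiv1$, let $n$ be a large multiple of $M$, and let $r=n/M$. Choose lists $L$ of length $n$ with $L/n\to\mu$. The function
\[
\Psi(L')=\min_\nu\{n\Phi(\nu)+\|L'-n\nu\|_1\}
\]
is stable, and it equals $n\Phi(L'/n)$ on lists of length $n$. Each sample from $L'/n$ can be simulated by one query. Theorem~\ref{main}, with parameters $\eta/2$ and $2m$, gives $\Psi(\Lr)\le(v+\eta/2)n$ with probability at least $0.9$.

As $n\to\infty$, the multiset of kept items converges in total variation to $N$ independent draws from $\mu$, where $N$ is Poisson with mean $M$. Let $\hat\mu_M$ use the first $M$ draws of the same sequence. Then $\|\Lr-n\hat\mu_M\|_1=r|N-M|$, which exceeds $\eta n/2$ with probability at most $4/(\eta^2M)\le0.01$. This proves the first statement. For the second, apply the first with $u=\Phi(\mu)+\eta$ and $v=u+2\epsilon$, and then do the same for $-\Phi$.
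\qed
\end{proof}

\subsection{Bin Packing}

In $d$-dimensional vector bin packing the items lie in $[0,1]^d$, and a bin is feasible if its items add up to at most $1$ in every coordinate. Let $\OPT(L)$ be the least number of bins needed for the nonzero items. The case $d=1$ is ordinary bin packing. For that case the next theorem removes the factor $\log n\log\log n$ from the number of samples in~\cite{BF}, so that bin packing costs no more queries than the sum.

\begin{theorem}\label{packing}
Let $0<\epsilon<1$ and $S=\sum_i\|a_i\|_\infty>0$. There is an algorithm that, with probability at least $2/3$, makes $O(d^2n/(\epsilon^2S))$ queries and outputs a $(d+\epsilon,0)$-approximation of $\OPT$.
\end{theorem}

\begin{proof}
As in~\cite{FL}, replace each item by its largest coordinate. A packing of these numbers is a packing of the vectors. Conversely, a bin of vectors splits into $d$ feasible bins of numbers, according to which coordinate is largest. So it suffices to treat $d=1$, and then to use accuracy $\epsilon/d$.

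Let $\mathcal F$ be the set of nondecreasing functions $f:[0,1]\to[0,1]$ such that $\sum_jf(y_j)\le1$ whenever $\sum_jy_j\le1$. By duality, the configuration linear program has value $\LP(L)=\max_{f\in\mathcal F}\sum_if(a_i)$. Monotonicity loses nothing here, because a dual solution stays feasible when $f(y)$ is replaced by its largest value on item sizes at most $y$. We have $S\le\LP\le\OPT\le2S+1$. Karmarkar and Karp~\cite{KK} proved that $\OPT\le\LP+O(\log^2(S+2))$.

Write $\xi_i=r-1$ if position $i$ is kept, and $\xi_i=-1$ otherwise. These variables are independent and centered, with variance at most $r$. For $j\ge0$, at most $2^{j+1}S$ items lie in $(2^{-j-1},2^{-j}]$. List them in decreasing order. Every $f\in\mathcal F$ is nonincreasing along this order, and is at most $2^{1-j}$ there because $f(y)\le1/\lfloor1/y\rfloor\le2y$. By Abel summation, the contribution of these items to $\sum_if(a_i)\xi_i$ is at most $2^{1-j}$ times the largest absolute partial sum of their $\xi_i$, simultaneously for all $f$. Doob's inequality now gives
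\[
\E|\LP(\Lr)-\LP(L)|\le\sum_{j\ge0}2^{2-j}\sqrt{2^{j+1}rS}\le20\sqrt{rS}.
\]

Compute $\tilde S$ by the stopping rule, and let $r=\lfloor c_1\epsilon^2\tilde S\rfloor$ for a small absolute constant $c_1$. If $r\le1$, read the list and output $\OPT(L)$. This is within the query bound. Otherwise $S\ge1/(c_1\epsilon^2)$, so $\OPT\le(1+\epsilon/8)\LP$. With probability at least $0.9$, $\LP(\Lr)$ is within a factor $1\pm\epsilon/8$ of $\LP(L)$ and the sample has $O(n/r)$ items. Then $(1+\epsilon/2)\LP(\Lr)$ is a $(1+\epsilon,0)$-approximation.
\qed
\end{proof}

\section{Lower Bound}

Theorem~\ref{main} turns any failure of Sample-and-Solve into a lower bound for all algorithms. We first show that the ratio in Theorem~\ref{packing} is optimal. The hard items are of the kind used to limit rounding algorithms in~\cite{BEK,CV}.

\begin{theorem}\label{vector-lower}
Fix $d\ge2$ and $0<\epsilon<1$. There is a constant $t_0$ such that the following holds for all integers $t$ with $t_0\le t\le n/d$. Every algorithm that gives a $(d-\epsilon,\ \epsilon t/4)$-approximation of $\OPT$ on all lists of $n$ vectors with $t/2\le\OPT\le2dt$ needs $\Omega(n/\log n)$ queries.
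\end{theorem}

\begin{proof}
For $1\le h\le t$, let $y_h=(2d)^{-h}$. For $1\le i\le d$, let item $(i,h)$ have coordinate $i$ equal to $1-(d-1)y_h$ and all other coordinates equal to $y_h$. The $d$ items with the same $h$ fill one bin exactly. Two items with the same $i$ never fit together, since both exceed $1/2$ in coordinate $i$. If $h<h'$ and $i\ne i'$, then $(i,h)$ and $(i',h')$ overflow coordinate $i'$, since $y_h>(d-1)y_{h'}$.

Let $X$ consist of these items, with $w=1$, and the zero vector, with $w=0$. Every list $L'$ over $X$ satisfies
\[
\OPT(L')=\sum_h\max_iL'((i,h)).
\]
This objective is stable, and it lies in $[t/2,2dt]$ on $\Sigma(n,dt)$.

Let $L$ contain each item $(i,h)$ once, together with $n-dt$ zero vectors. Then $S=dt$ and $\OPT(L)=t$. Put $r=\lceil4d^2/\epsilon\rceil$ and $\eta=\epsilon/(8d^2)$. The value $\OPT(\Lr)$ is $r$ times the number of indices $h$ for which some item is kept. Its mean is
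\[
rt\big(1-(1-1/r)^d\big)\ge dt\Big(1-\frac d{2r}\Big)\ge\Big(d-\frac\epsilon8\Big)t,
\]
and its variance is at most $rdt$. For large $t_0$, we get $\OPT(\Lr)\ge(d-\epsilon/4)t$ with probability at least $0.9$.

Suppose the algorithm makes at most $m$ queries, where we may take $m\ge1/\eta$. If (\ref{r-bound}) held, statement~\ref{approx} of Theorem~\ref{main} would give
\[
\OPT(\Lr)\le(d-\epsilon)t+\epsilon t/4+2d^2\eta t=(d-\epsilon/2)t
\]
with probability at least $0.8$, a contradiction. So (\ref{r-bound}) fails. Since $r\le c\eta^2dt$ for large $t_0$, we conclude that $m\log m>c\eta^3n/r$.
\qed
\end{proof}

This theorem treats a query as returning a vector of real numbers. For $d=2$, any distinct values $y_h\in(0,1/2)$ work, so $O(\log n)$ bits per coordinate suffice. For $d\ge3$ the construction uses exponentially small coordinates.

The next consequence says that estimating the distance to a known distribution is almost as hard as approximating that distribution by a sample. It holds for every reference distribution and every family of tests.

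\begin{corollary}\label{ipm}
Fix $0<\eta\le1/4$ and $\epsilon\ge\eta$. Let $\nu$ be a distribution on a finite set, let $\mathcal F$ be a family of functions with values in $[0,1]$, and put $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\E_\mu f-\E_\nu f|$. Suppose that $d_{\mathcal F}(\hat\nu_M,\nu)>\epsilon+\eta$ with probability at least $1/5$, where $M$ is large in terms of $\eta$. Then distinguishing $d_{\mathcal F}(\mu,\nu)\le\eta$ from $d_{\mathcal F}(\mu,\nu)>\epsilon$ needs $\Omega(\eta^3M/\log M)$ samples of $\mu$.
\end{corollary}

\begin{proof}
Apply the first statement of Corollary~\ref{dist} to $\Phi=d_{\mathcal F}(\cdot,\nu)$ at the point $\nu$, with $u=\eta$ and $v=\epsilon$.
\qed
\end{proof}

For example, let $\nu$ be uniform on $N$ points, and let $\mathcal F$ contain all indicator functions. Then $d_{\mathcal F}(\hat\nu_M,\nu)\ge1-M/N$, and we recover the known bound $\Omega(N/\log N)$ for estimating the distance to uniformity. Valiant and Valiant~\cite{VV11} estimate this distance to any fixed accuracy with $O(N/\log N)$ samples. Hence the factor $\log m$ in Theorem~\ref{main} and Corollary~\ref{dist} cannot be replaced by $o(\log m)$.

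\section{Conclusions}

For every stable objective and every fixed accuracy, solving a scaled-up uniform sample needs at most a logarithmic factor more queries than the best algorithm, beyond the cost of estimating the sum. For convex objectives it also keeps the approximation ratio. Both extremes occur: nothing can be gained over this method for the sum, and the full logarithm can be gained for the distance to uniformity. For vector bin packing, the number of queries jumps from $O(n/S)$ to $\Omega(n/\log n)$ at ratio $d$. We leave open the best dependence on $\eta$ in Theorem~\ref{main}, and whether every ratio below $d$ needs a linear number of queries.

\end{document}
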